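\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ua}{\underline a}
\newcommand{\Yb}{\overline Y}

\title{Exact Detection Rates of Power-Transformed Stein--Laplace Supremum Tests for the Pareto Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhati and Khandelwal (2026) test for the Pareto distribution with known scale by a supremum statistic built from Stein's characterization and the Laplace transform. In applications they first raise the data to the power $\hat\alpha$, the estimated shape. We determine how much can be gained from other powers. Consider the tests that evaluate the statistic at $k$ exponents $\hat\alpha/a_1,\dots,\hat\alpha/a_k$, with nonrandom $a_i\ge(\log n)^3/n$, and reject when one of the $k$ values exceeds its critical value. The smallest Kolmogorov distance from the Pareto family at which such a test can guarantee a prescribed power has exact order $n^{-(2^k-1)/(2^{k+1}-1)}$, uniformly in $k$. The exponent $\hat\alpha$ alone gives no polynomial rate. The best single exponent gives $n^{-1/3}$, two give $n^{-3/7}$, and $\log_2\log n+O(1)$ are necessary and sufficient for $n^{-1/2}$. The lower bound comes from explicit smooth alternatives with an exact Pareto tail. The upper bound holds for all distributions on $[1,\infty)$.
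\end{abstract}

\section{Introduction}

The Pareto distribution is the standard model for incomes, insurance losses and other heavy-tailed quantities above a threshold, and many goodness-of-fit (gof) tests for it rest on characterizations. One source of these is Stein's method, in the fixed-point form of \citet{BE}. Following the treatment of the Weibull law by \citet{EFHM}, \citet{BK} applied the Laplace transform to the Pareto fixed-point equation. They obtained an integral statistic $\mathscr{DS}_1$, a supremum statistic $\mathscr{DS}_2$ and an $L^2$ statistic $\mathscr{DS}_3$, and studied their null limits and simulated power. For a related discrepancy, \citet{BEK} proved that the $L^2$ test is consistent against each fixed alternative with a finite positive logarithmic moment, and that the signed integral test is not omnibus consistent.

Such results do not say how far from the model a distribution can be and still pass the test. \citet{MW} posed this question, in Kolmogorov distance, to choose the number of cells of the chi-square test. The benchmark is $n^{-1/2}$, which the Kolmogorov--Smirnov test attains. For kernel and kernel Stein tests, it is known that rescaling or regularizing the kernel improves separation rates over smoothness classes (\citealp{LY,HSB}). Combining many scales is the usual way to adapt to unknown smoothness (\citealp{Ing,DS}). We know of no published separation rate for the Stein--Laplace tests, and of no result that gives the exact Kolmogorov rate of a gof test as a function of the number of scales it uses.

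The statistic $\mathscr{DS}_2$ appears to have no scale to tune. However, it is not invariant under the maps $x\mapsto x^c$, which preserve the Pareto family, and in their data analysis \citet{BK} compute it from $X_i^{\hat\alpha}$. Our starting point is that, when it is computed from $X_i^{\hat\alpha/a}$, the number $a$ acts as a bandwidth.

Let $P(\alpha)$ have distribution function (df) $F(x;\alpha)=1-x^{-\alpha}$, $x\ge1$. Given independent observations $X_1,\dots,X_n$ with df $F$ on $[1,\infty)$, we test
\[
\mathscr H_0:\ F\in\{F(\cdot\,;\alpha):\alpha>0\},
\]
and measure departures by $d(F)=\inf_{\alpha>0}\sup_x|F(x)-F(x;\alpha)|$. Fix a level and a larger target power. We consider all tests that compare $k$ values of $\mathscr{DS}_2$, at nonrandom bandwidths $a_i\ge(\log n)^3/n$, with $k$ critical values. We prove that the smallest distance at which one of them guarantees the target power has exact order
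\begin{equation}\label{theta}
n^{-\theta_k},\qquad \theta_k=\frac{2^k-1}{2^{k+1}-1}=\frac13,\ \frac37,\ \frac7{15},\ \dots
\end{equation}
There is no logarithmic factor, and the constants do not depend on $k$. The restriction on the $a_i$ excludes only bandwidths below $(\log n)^3$ times the typical spacing $1/n$ of the observations.

Three ingredients come from earlier work. Division by the Fourier transform of a kernel on a bounded band is the standard device of Tauberian remainder theory (\citealp{Gan}). The study of maximal deviations of kernel estimates by strong approximation goes back to \citet{BR}. The recursion behind \eqref{theta} also defines the minimax grid for batched bandits (\citealp{PRCS,GHRZ}).

Section~\ref{char} proves a quantitative form of the characterization for several exponents. Section~\ref{test} defines the tests, Section~\ref{asym} proves the upper and lower bounds, and Section~\ref{concl} lists open problems.

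We write $\|\cdot\|$ for the supremum norm, $\hat g(\tau)=\int g(v)e^{i\tau v}dv$, and $G_0$ for the standard exponential df. The symbol $\E_\lambda$ denotes expectation when $Y$ is exponential with rate $\lambda$. The positive constants $c,C$ may change from line to line, and depend at most on the level and the target power. Finally,
\[
\ell(a)=\log(e/a),\qquad r(a)=a/\ell(a),\qquad \sigma(a)=\sqrt{a\,\ell(a)}\qquad(0<a\le1),
\]
while $r(a)=a$ and $\sigma(a)=1/a$ for $a>1$. The function $r$ is increasing.

\section{Power Transformations in the Stein--Laplace Characterization}\label{char}

The characterization of $P(a)$ in \citet{BK} requires
\[
\phi_a(X,t)=(1+a)\frac{e^{-t}-e^{-tX}}{tX}-e^{-tX}
\]
to have mean zero for all $t>0$. We substitute $X=e^{y/a}$ and $t=e^{-u/a}$, where $y\ge0$ and $u\in\mathbb R$. Whenever a pair $(a,u)$ is under discussion, $t$ stands for $e^{-u/a}$. Put
\[
p(v)=\exp(-e^v),\qquad H(v)=e^{-v}(1-p(v)),\qquad K=-H'=H-p.
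\]
Then $K$ is a probability density and $|K|+|K'|+|K''|\le Ce^{-|v|}$. Since $K+K'=-p'$,
\begin{equation}\label{Khat}
\hat K(\tau)=\frac{\Gamma(1+i\tau)}{1-i\tau}.
\end{equation}
In the new variables, the fraction in $\phi_a$ and the function $\phi_a$ itself become
\begin{align}
\psi_{a,u}(y)&=H\Big(\frac{y-u}a\Big)-H\Big(-\frac ua\Big)e^{-y/a},\label{psi}\\
f_{a,u}(y)&=(1+a)\psi_{a,u}(y)-p\Big(\frac{y-u}a\Big)\nonumber\\
&=(K+aH)\Big(\frac{y-u}a\Big)-(1+a)H\Big(-\frac ua\Big)e^{-y/a}.\label{f}
\end{align}
Thus $u$ is a location and $a$ is a bandwidth. Primes on $f_{a,u}$ and $\psi_{a,u}$ denote derivatives in $y$.

\begin{lem}\label{kernel}
The following hold for $y\ge0$ and $u\in\mathbb R$.
\begin{enumerate}[(i)]
\item If $a\le2$, then $a|\partial_a\psi_{a,u}|\le C$ and
\[
|f'_{a,u}|+|\psi'_{a,u}|+a|\partial_af'_{a,u}|\le Ca^{-1}\big(e^{-|y-u|/(2a)}+e^{-y/(2a)}\big).
\]
\item If $a\le1$ and $t\ge1$, then $|f'_{a,u}|\le Ca^{-1}e^{-t/2}e^{-y/a}$.
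\item If $a\ge1$, then $|f''_{a,u}|\le Ca^{-1}e^{-t/2}$.
\item With $\mathscr L_\lambda=\E_\lambda\exp(-te^{Y/a})$,
\[
\E_\lambda\psi_{a,u}(Y)=\frac{\mathscr L_\lambda}{1+a\lambda},\qquad
\E_\lambda f_{a,u}(Y)=\frac{a(1-\lambda)\mathscr L_\lambda}{1+a\lambda}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (i), differentiate \eqref{psi} and \eqref{f}. The factors $(y-u)/a$, $y/a$ and $u/a$ produced by $a\partial_a$ are absorbed by the exponential bounds.

For (ii) and (iii), regard $\psi$, $f$ and $P=e^{-z}$, where $z=te^s\ge t$, as functions of $s=y/a$. We have $\psi_s=P-\psi$, $0\le\psi\le e^{-t}\min(1,1/z)$ and $|P|+|P_s|+|P_{ss}|\le C(1+z)^2e^{-z}$. Hence
\[
|f_s|+|f_{ss}|\le C(1+a)e^{-t/2}\min(1,1/z),
\]
which gives both claims.

Finally, $\psi(0)=0$ implies $\E_\lambda\psi'=\lambda\E_\lambda\psi$. Together with $a\psi'=P-\psi$ and $f=a(\psi-\psi')$, this proves (iv).
\end{proof}

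For a df $G$ on $[0,\infty)$, let $S_G(a)=\sup_u|\int f_{a,u}\,dG|$. The next theorem shows how the discrepancies at different bandwidths combine.

\begin{thm}\label{ineq}
Let $1\ge a_1\ge\dots\ge a_k>0$, $r_j=r(a_j)$ and $r_0=1$. For every df $G$ on $[0,\infty)$,
\[
\|G-G_0\|\le C\bigg(r_k+\sum_{j=1}^k\big(r_{j-1}+a_j^{3/4}\big)\frac{S_G(a_j)}{a_j}\bigg),
\]
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
Let $A=G-G_0$, viewed as a function on $\mathbb R$, and put
\[
A_a(u)=\int A(y)\,\frac1aK\Big(\frac{y-u}a\Big)dy=\int H\Big(\frac{y-u}a\Big)dA(y).
\]
By Lemma~\ref{kernel}(iv), $\int f_{a,u}\,dG_0=0$. So \eqref{f} gives
\[
\int f_{a,u}\,dG=a(A_a'+A_a)(u)-(1+a)H(-u/a)\int e^{-y/a}dA(y).
\]
Letting $u\to\infty$ shows that $(1+a)|\int e^{-y/a}dA|\le S_G(a)$. Since $0\le H\le1$, it follows that $\|A_a'+A_a\|\le2S_G(a)/a$. As $A_a$ is bounded, $A_a(u)=\int_0^\infty e^{-s}(A_a'+A_a)(u-s)\,ds$. Therefore
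\[
\|A_a\|+\|A_a'\|\le6S_G(a)/a.
\]

Fix an even Schwartz function $\chi$ with $\hat\chi=1$ on $[-\frac12,\frac12]$ and $\hat\chi=0$ outside $[-1,1]$. Let $\chi_h=h^{-1}\chi(\cdot/h)$. Then $\chi_h*A=g*A_a$, where $\hat g(\tau)=\mu(h\tau)$ and $\mu(\tau)=\hat\chi(\tau)/\hat K(-a\tau/h)$. By \eqref{Khat} and Stirling's formula, $1/\hat K$ and its derivative are $O(e^{1.9|\tau|})$. Hence $\|g\|_1\le C(\|\mu\|_2+\|\mu'\|_2)\le Ce^{2a/h}$, and
\begin{equation}\label{band}
\|\chi_h*A\|+\|(\chi_h*A)'\|\le Ce^{2a/h}S_G(a)/a.
\end{equation}
For $h\le h'$, the kernel $\chi_h-\chi_{h'}$ has integral zero and first absolute moment at most $Ch'$. It is unchanged by convolution with $\chi_{h/2}$. Applying \eqref{band} at $h/2$, we get
\begin{equation}\label{step}
\|(\chi_h-\chi_{h'})*A\|\le Ch'e^{4a/h}S_G(a)/a.
\end{equation}

Set $h_j=16r_j$. Apply \eqref{step} with $a=a_j$ to the endpoints of $[h_j,h_{j-1}]$, after splitting this interval at $a_j$ if it contains $a_j$. On the part above $a_j$, the factor $h'e^{4a_j/h}$ is at most $Cr_{j-1}$. On the part below $a_j$, it is at most $a_je^{\ell(a_j)/4}\le Ca_j^{3/4}$. Summing over $j$, and using \eqref{band} with $h=h_0$ and $a=a_1$, we find
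\[
\|\chi_{h_k}*A\|\le C\sum_{j=1}^k\big(r_{j-1}+a_j^{3/4}\big)S_G(a_j)/a_j.
\]

Let $v_T(x)=(1-\cos Tx)/(\pi Tx^2)$. Since $G$ is a df and $G_0$ is $1$-Lipschitz, the smoothing lemma (\citealp{Fel}, Section XVI.3) gives $\|A\|\le2\|v_T*A\|+24/(\pi T)$. For $T=1/(2h_k)$ we have $v_T=v_T*\chi_{h_k}$, so $\|v_T*A\|\le\|\chi_{h_k}*A\|$. This completes the proof.
\end{proof}

\section{Test statistic}\label{test}

Let $Y_i=\log X_i$, so that the maximum likelihood estimator of the shape is $\hat\alpha=1/\Yb$. All tests below reject if $\Yb=0$. The estimated shape of the transformed sample $X_i^{\hat\alpha/a}$ is exactly $a$. Hence $\sqrt n\,\mathscr{DS}_2$, computed from that sample, equals
\[
T_n(a)=\sup_{t>0}\bigg|\frac1{\sqrt n}\sum_{i=1}^n\phi_a\big(X_i^{\hat\alpha/a},t\big)\bigg|
=\sup_{u\in\mathbb R}\bigg|\frac1{\sqrt n}\sum_{i=1}^nf_{a,u}(Y_i/\Yb)\bigg|.
\]
Under $\mathscr H_0$, the joint law of these statistics does not depend on $\alpha$.

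Fix $0<\gamma<\gamma'<1$ and put $\ua=(\log n)^3/n$. A \emph{$k$-exponent test} is a test of level at most $\gamma$ that
\[
\text{rejects $\mathscr H_0$ if }T_n(a_i)>q_i\text{ for some }i\le k.
\]
Here $a_1,\dots,a_k\in[\ua,\infty)$ and $q_1,\dots,q_k\in\mathbb R$ are nonrandom. They may depend on $n$, and the $a_i$ need not be distinct. The \emph{detection radius} of a test is
\[
\sup\{d(F):\ \Pp_F(\text{reject})<\gamma'\}.
\]
Let $\rho_{n,k}$ be the infimum of this radius over all $k$-exponent tests.

Both bounds use the numbers
\[
\Lambda=n^{1/2-\theta_k}=n^{1/(2^{k+2}-2)},\qquad s_j=\Lambda^{-2(2^j-1)},\quad 0\le j\le k+1.
\]
They satisfy
\begin{equation}\label{grid}
s_0=1,\qquad s_1=\Lambda^{-2},\qquad s_k=n^{-\theta_k},\qquad s_j/\sqrt{s_{j+1}}=\Lambda.
\end{equation}
When $2^k\le\log n$, we propose to
\begin{equation}\label{proposed}
\text{reject $\mathscr H_0$ if }\ \max_{1\le j\le k}\frac{T_n(a_j)}{\sigma(a_j)}>q,\qquad\text{where } r(a_j)=4^{-j}s_j
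\end{equation}
and $q$ is the null $(1-\gamma)$-quantile of the maximum. This is a $k$-exponent test for large $n$, because $a_j\ge n^{-1/2}(\log n)^{-2}$. For $k=1$, the bandwidth has order $n^{-1/3}\log n$. When $2^k>\log n$, we use the test defined for $k'=\lfloor\log_2\log n\rfloor$.

\section{Asymptotic Theory}\label{asym}

We first approximate $T_n(a)$ simultaneously for all $a$, both under $\mathscr H_0$ and under the alternatives needed for the lower bound. In this section, ``for large $n$'' means for $n$ beyond a bound that depends neither on $k$ nor on the test.

\subsection{Gaussian approximation of the test statistic}

Fix $y_0\ge3$, to be chosen later, and let $W=[y_0,y_0+1]$. Call $D$ \emph{admissible} if it is the derivative of a smooth function supported in $W$, and
\[
\|D\|\le1/\log n,\qquad\|D'\|\le\tfrac12e^{-y_0-1}.
\]
Then $G=G_0+D$ is a df with mean $1$, and its density lies between $e^{-y}/2$ and $2e^{-y}$. Let the $Y_i$ have df $G$ and empirical df $G_n$, and put $Z_n=\sqrt n(G_n-G)$. The case $D=0$ represents $\mathscr H_0$.

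By \citet{KMT}, the sample and a Brownian bridge $B$ can be defined on one probability space so that
\begin{equation}\label{kmt}
\|Z_n-B\circ G\|=O_P(n^{-1/2}\log n).
\end{equation}
All $O_P$ and $o_P$ terms below are uniform in admissible $D$, and hold after taking the supremum over $a$ and $u$. Both $\E|Z_n(y)|$ and $\E|B(G(y))|$ are at most $2e^{-y/2}$. Using this for $y>\log n$ and \eqref{kmt} for $y\le\log n$, we get
\begin{equation}\label{kmt1}
\int_0^\infty(1+y)|Z_n-B\circ G|\,dy=o_P(1).
\end{equation}

Let $\omega(h)=\sigma(\min(h,1))$, with $\omega(0)=0$. This function is nondecreasing and concave, so $\omega(xh)\le(1+x)\omega(h)$. Also $\omega(xh)\le\omega(x)\omega(h)$ for $x,h\le1$. By L\'evy's modulus of continuity,
\[
\Omega=\sup_{s\ne s'}\frac{|B(s)-B(s')|}{\omega(|s-s'|)}<\infty\quad\text{almost surely}.
\]

For a bounded function $V$ on $[0,\infty)$, extended by zero to $\mathbb R$, put $L_{a,u}V=-\int_0^\infty Vf'_{a,u}\,dy$. This equals $\int f_{a,u}\,dV$ when $V$ has bounded variation and vanishes at $0$ and $\infty$. By \eqref{f} and $\int K'=0$,
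\begin{align}
L_{a,u}V={}&-\int K'(v)\big[V(u+av)-V(u)\big]dv+a\int K(v)V(u+av)\,dv\nonumber\\
&-(1+a)H(-u/a)\int_0^\infty e^{-v}V(av)\,dv.\label{rep}
\end{align}
If $\int V=0$, we may subtract $f'_{a,u}(0)$ from $f'_{a,u}$. Lemma~\ref{kernel}(iii) then gives
\begin{equation}\label{large}
|L_{a,u}V|\le Ca^{-1}e^{-t/2}\int_0^\infty y|V(y)|\,dy\qquad(a\ge1).
\end{equation}

Define
\[
\zeta_G=-\int_0^\infty B(G(y))\,dy,\qquad V_G(y)=B(G(y))+\zeta_G\,ye^{-y},\qquad \xi_G(a,u)=L_{a,u}V_G,
\]
and write $\xi=\xi_{G_0}$. We have $\int V_G=0$. Since $|B(G(y))|\le\Omega\,\omega(2e^{-y})$, also $|\zeta_G|+\int y|V_G|\,dy\le C\Omega$. Put $m_{a,u}=\E_1\psi_{a,u}(Y)\in[0,1]$. Differentiating Lemma~\ref{kernel}(iv) at $\lambda=1$ gives $L_{a,u}(ye^{-y})=-am_{a,u}$, so that
\begin{equation}\label{xi}
\xi_G(a,u)=L_{a,u}(B\circ G)-am_{a,u}\zeta_G.
\end{equation}
Finally, define an error scale and a drift by
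\[
\kappa(a)=\begin{cases}a+\sqrt{\ua},&a\le1,\\ 1/a,&a>1,\end{cases}
\qquad
\delta(a,u)=\begin{cases}\sqrt n\,L_{a\Yb,u}D,&a\le1,\\ \sqrt n\,L_{a,u}[D(\Yb\,\cdot)],&a>1.\end{cases}
\]
Note that $\kappa(a)\le2\sigma(a)$ for $a\ge\ua$.

\begin{lem}\label{couple}
We have $T_n(a)=\sup_u|\xi_G(a,u)+\delta(a,u)|+o_P(1)\kappa(a)$.
\end{lem}

\begin{proof}
By \eqref{kmt1}, $\sqrt n(\Yb-1)=-\int Z_n=\zeta_G+o_P(1)$. In particular, we may assume that $\Yb\in[\frac12,2]$.

Let $a\le1$ and $b=a\Yb$. Then $f_{a,u/\Yb}(y/\Yb)=f_{b,u}(y)+(a-b)\psi_{b,u}(y)$, and so
\[
T_n(a)=\sup_u\Big|L_{b,u}Z_n+\delta(a,u)-a\sqrt n(\Yb-1)\int\psi_{b,u}\,dG_n\Big|.
\]
Lemma~\ref{kernel}(i) and \eqref{kmt} give
\begin{align*}
|L_{b,u}Z_n-L_{a,u}(B\circ G)|&\le C|\log\Yb|\,\|Z_n\|+C\|Z_n-B\circ G\|=o_P(\sqrt{\ua}),\\
\Big|\int\psi_{b,u}\,dG_n-m_{a,u}\Big|&\le C\|G_n-G_0\|+C|\log\Yb|=o_P(1).
\end{align*}
The claim follows from \eqref{xi}.

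For $a>1$, we have $T_n(a)=\sup_u|L_{a,u}\widetilde V+\delta(a,u)|$, where
\[
\widetilde V(y)=Z_n(\Yb y)+\sqrt n\,[G_0(\Yb y)-G_0(y)].
\]
The dfs $G_n(\Yb\,\cdot)$ and $G_0$ both have mean $1$, and $\int D=0$. Hence $\int\widetilde V=0$. Moreover,
\begin{align*}
|B(G(\Yb y))-B(G(y))|&\le\Omega\,\omega\big(2|\Yb-1|ye^{-y/2}\big),\\
\sqrt n\,[G_0(\Yb y)-G_0(y)]&=\sqrt n(\Yb-1)ye^{-y}+O_P(n^{-1/2})y^2e^{-y/2}.
\end{align*}
With \eqref{kmt1}, these give $\int y|\widetilde V-V_G|\,dy=o_P(1)$. Now apply \eqref{large} to $\widetilde V-V_G$.
\end{proof}

\subsection{Asymptotic properties under $\mathscr H_0$}

Part (iii) of the next lemma says that lowering all critical values slightly changes the level only slightly, however many exponents are used. Its proof rests on a feature of the Stein identity: a single Gaussian variable is positively correlated with every $\xi(a,u)$.

\begin{lem}\label{null}
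\begin{enumerate}[(i)]
\item For all $a$ and $u$, $|\xi(a,u)|\le C\Omega e^{-t/2}\sigma(a)$.
\item There is $q_*=q_*(\gamma)>0$ such that, for large $n$, every $k$-exponent test has $q_i\ge q_*\sigma(a_i)$ for all $i$.
\item For each $\varepsilon>0$ there is $\eta=\eta(\gamma,\varepsilon)\in(0,q_*/4)$ such that, for large $n$, every $k$-exponent test satisfies
\[
\Pp(M\ge-\eta)\le\gamma+\varepsilon,\qquad M=\max_{i\le k}\frac{\sup_u|\xi(a_i,u)|-q_i}{\kappa(a_i)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The function $V_{G_0}$ vanishes at $0$ and has modulus of continuity at most $C\Omega\omega$. For $a\le1$, part (i) follows from \eqref{rep} when $t\le1$, and from Lemma~\ref{kernel}(ii) when $t\ge1$. For $a>1$ it follows from \eqref{large}.

We next construct the positively correlated variable. Write $\mathbb B(g)=-\int_0^\infty B(G_0(y))g'(y)\,dy$. By Hoeffding's covariance identity, these centred Gaussian variables have the same covariances as the variables $g(Y)$ with $Y\sim G_0$. By \eqref{xi},
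\[
\xi(a,u)=\mathbb B(\tilde f_{a,u}),\qquad \tilde f_{a,u}(y)=f_{a,u}(y)-am_{a,u}(y-1),\qquad \E_1\tilde f_{a,u}(Y)=0.
\]
For $\lambda\ge2$, let $N_\lambda=\mathbb B(1-\lambda e^{-(\lambda-1)y})$, which has variance at most $\lambda$. Lemma~\ref{kernel}(iv) and the inequality $\mathscr L_\lambda\ge\mathscr L_1$ yield
\begin{align*}
\mathrm{Cov}(\xi(a,u),N_\lambda)=-\E_\lambda\tilde f_{a,u}(Y)
&=\frac{\lambda-1}\lambda\Big(\frac{a\lambda}{1+a\lambda}\mathscr L_\lambda-\frac a{1+a}\mathscr L_1\Big)\\
&\ge\frac{a\lambda\,\mathscr L_\lambda}{4(1+a\lambda)(1+a)}>0.
\end{align*}
If $a\lambda\ge1$, then $\mathscr L_\lambda\ge e^{-3t}(1-e^{-a\lambda})\ge e^{-3t}/2$, and the covariance is at least $e^{-3t}/(16(1+a))$. Put
\[
N=\sum_{l\ge1}2^{-l}N_{2^l}+\sqrt{\ua}\,N_{2/\ua}.
\]
Its standard deviation is at most $C$. In its covariance with $\xi(a,u)$, keep only the last term and the term with the smallest $l\ge1$ such that $2^la\ge1$. For the standardized variable $N^*=N/\sqrt{\mathrm{Var}\,N}$ we obtain
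\begin{equation}\label{cov}
\beta(a,u):=\mathrm{Cov}(\xi(a,u),N^*)\ge ce^{-3t}\kappa(a)\qquad(a\ge\ua).
\end{equation}

For (ii), first let $a$ be small, and consider the points $u\in[1,2]\cap(1+a\mathbb Z)$. By \eqref{f}, $\mathrm{Var}\,\xi(a,u)\le Ca$. For two distinct points $u,u'$,
\[
\tilde f_{a,u}(y)-\tilde f_{a,u'}(y)=K\Big(\frac{y-u}a\Big)-K\Big(\frac{y-u'}a\Big)+O(a(1+y)).
\]
Since $\inf_{s\ge1}\|K-K(\cdot-s)\|_2>0$, the variance of $\xi(a,u)-\xi(a,u')$ is at least $ca$. Sudakov's minoration shows that the maximum of $\xi(a,\cdot)$ over these points has mean at least $2c\sigma(a)$. By the Gaussian Poincar\'e inequality, its variance is at most $Ca$ (see \citealp{BLM} for both facts). Hence
\[
\Pp\big(\sup_u|\xi(a,u)|\le c\sigma(a)\big)\le C/\ell(a).
\]
The right side is at most $(1-\gamma)/2$ for $a$ below some $a'=a'(\gamma)<1$. For $a\ge\max(a',\ua)$, \eqref{cov} shows that $\xi(a,0)$ has standard deviation at least $ca'\sigma(a)$. Thus, for a small enough $q_*$,
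\[
\Pp\big(\sup_u|\xi(a,u)|\le2q_*\sigma(a)\big)\le(1-\gamma)/2\qquad\text{for all }a\ge\ua.
\]
A test of level $\gamma$ has $\Pp(T_n(a_i)\le q_i)\ge1-\gamma$ under $\mathscr H_0$. Lemma~\ref{couple} with $D=0$ now gives (ii).

For (iii), use (i) to choose $t_0$ so that, with probability at least $1-\varepsilon/3$, we have $|\xi(a,u)|\le q_*\sigma(a)/2$ whenever $t>t_0$. On this event, the pairs with $t>t_0$ contribute at most $-q_*/4$ to the supremum defining $M$. Let
\[
M^\pm=\max_i\ \sup_{u:\,t\le t_0}\frac{\pm\xi(a_i,u)-q_i}{\kappa(a_i)}.
\]
The process $\xi-\beta N^*$ is independent of $N^*$. Given this process, \eqref{cov} shows that $M^+$ increases and $M^-$ decreases in $N^*$, at rate at least $ce^{-3t_0}$. Therefore $\Pp(|M^\pm|\le\eta)\le Ce^{3t_0}\eta$. For a small enough $\eta<q_*/4$ we get $\Pp(|M|\le\eta)\le2\varepsilon/3$. Finally, Lemma~\ref{couple} with $D=0$ gives $\Pp(M>\eta)\le\gamma+o(1)$.
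\end{proof}

\subsection{Upper bound for the detection radius}

\begin{thm}\label{upper}
For large $n$, every $k\ge1$ and every df $F$ on $[1,\infty)$, the test \eqref{proposed} satisfies
\[
\Pp_F(\text{accept})\le2\exp\Big(-2n\big(d(F)-Cn^{-\theta_k}\big)_+^2\Big).
\]
\end{thm}

\begin{proof}
We may assume $2^k\le\log n$, since otherwise $n^{-\theta_{k'}}\le en^{-1/2}\le en^{-\theta_k}$. Lemmas~\ref{couple} and \ref{null}(i) show that $\sup_{a\ge\ua}T_n(a)/\sigma(a)=O_P(1)$ under $\mathscr H_0$. Hence $q\le C$.

Let $\widehat G$ be the empirical df of the $Y_i/\Yb$, and $F_n$ that of the $X_i$. If the test accepts, then
\[
\frac{S_{\widehat G}(a_j)}{a_j}\le\frac{q\,\sigma(a_j)}{a_j\sqrt n}=\frac q{\sqrt{nr_j}},\qquad r_j=4^{-j}s_j.
\]
By \eqref{grid}, $r_{j-1}/\sqrt{r_j}=2^{2-j}\Lambda$. Also $a_j^{3/4}/\sqrt{r_j}\le Cr_j^{1/8}\le C4^{-j/8}$. Theorem~\ref{ineq} therefore gives
\[
\|F_n-F(\cdot\,;\hat\alpha)\|=\|\widehat G-G_0\|\le C\big(s_k+n^{-1/2}\Lambda\big)\le Cn^{-\theta_k}.
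\]
So acceptance implies $\|F_n-F\|\ge d(F)-Cn^{-\theta_k}$. The claim follows from the inequality $\Pp(\|F_n-F\|\ge x)\le2e^{-2nx^2}$ of \citet{Mas}.
\end{proof}

\subsection{Lower bound for the detection radius}

At small bandwidths the noise is largest near $u=0$, and this forces the critical values up. A drift of the same order can then be hidden further out, where the density is low. The next proposition makes this precise.

\begin{prop}\label{hide}
There are $y_0\ge3$, $a_*\in(0,1)$ and $\eta_*>0$, depending only on $\gamma$ and $\gamma'$, with the following property. Call $(a,u)$ \emph{local} if $a\le a_*$ and $u\in W^+=[y_0-1,y_0+2]$. For large $n$, take a $k$-exponent test and an admissible $D$ such that, whenever $\Yb\in[\frac12,2]$,
\begin{equation}\label{drift}
|\delta(a_i,u)|\le\begin{cases}\eta_*\sigma(a_i)&\text{if $(a_i,u)$ is local},\\ \eta_*\kappa(a_i)&\text{otherwise}.\end{cases}
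\end{equation}
Then the power of the test at $F(x)=(G_0+D)(\log x)$ is less than $\gamma'$.
\end{prop}

\begin{proof}
Let $\varepsilon=(\gamma'-\gamma)/3$. Take $q_*$ and $\eta$ from Lemma~\ref{null}, and put $\eta_*=\eta/2$.

We first bound $\xi_G(a,u)$ for $a\le1$ and $u\in W^+$. If $|av|\le1$, then $|G(u+av)-G(u)|\le2e^{2-y_0}a|v|$, and so
\[
|B(G(u+av))-B(G(u))|\le\Omega(1+|v|)\,\omega(2e^{2-y_0})\,\sigma(a).
\]
Apply \eqref{rep} to $B\circ G$. The range $|v|>1/a$ contributes at most $C\Omega a$, and $G=G_0$ on $[0,1]$. Hence \eqref{xi} gives
\[
\frac{|\xi_G(a,u)|}{\sigma(a)}\le C\Omega\,\omega(2e^{2-y_0})+\frac{C\Omega a}{\sigma(a)}+\frac2{\sigma(a)}\int_0^\infty e^{-v}|B(G_0(av))|\,dv.
\]
The law of the iterated logarithm gives $B(s)=o(\omega(s))$ as $s\downarrow0$. By dominated convergence, the last two terms tend to zero almost surely as $a\downarrow0$. We can thus fix $y_0$ and $a_*$ so that, with probability at least $1-\varepsilon$,
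\begin{equation}\label{quiet}
|\xi_G(a,u)|\le q_*\sigma(a)/2\quad\text{for all local }(a,u).
\end{equation}

Next we show that
\begin{equation}\label{same}
|\xi_G(a,u)-\xi(a,u)|\le o_P(1)\kappa(a)\quad\text{for all other }(a,u).
\end{equation}
The function $B\circ G-B\circ G_0$ is supported in $W$. Both this function and $\zeta_G-\zeta_{G_0}$ are bounded by $\Omega\,\omega(1/\log n)=o_P(1)$. For $a>1$, \eqref{same} follows from \eqref{large}. For $a\le1$ it follows from \eqref{xi}, because Lemma~\ref{kernel}(i) gives $\int_W|f'_{a,u}|\le Ca$ when $u\notin W^+$ or $a>a_*$.

Suppose now that $M<-\eta$, that \eqref{quiet} holds, and that $\Yb\in[\frac12,2]$. This event has probability at least $1-\gamma-2\varepsilon-o(1)$. At local pairs, Lemma~\ref{null}(ii) and $\kappa\le2\sigma$ give
\[
|\xi_G(a_i,u)+\delta(a_i,u)|\le\tfrac58q_*\sigma(a_i)\le q_i-\eta_*\kappa(a_i).
\]
At the other pairs, \eqref{drift} and \eqref{same} bound the same quantity by $q_i-(\eta_*-o_P(1))\kappa(a_i)$. By Lemma~\ref{couple}, the power is at most $\gamma+2\varepsilon+o(1)<\gamma'$.
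\end{proof}

\begin{thm}\label{lower}
For large $n$, every $k\ge1$ and every $k$-exponent test, there is a df $F$ with
\[
d(F)\ge cn^{-\theta_k}\qquad\text{and}\qquad\Pp_F(\text{reject})<\gamma'.
\]
Its density is smooth on $[1,\infty)$ and within a factor $2$ of the $P(1)$ density. The two densities agree outside a compact interval that depends only on $\gamma$ and $\gamma'$.
\end{thm}

\begin{proof}
\emph{Step 1: a gap among the bandwidths.} The $k+1$ intervals
\[
J_0=[s_1,\infty),\qquad J_j=[s_{j+1},s_j)\quad(1\le j\le k)
\]
are disjoint. Fix $j$ such that $J_j$ contains none of the $k$ numbers $r(a_i)$. Call $a_i$ \emph{fine} if $r(a_i)<s_{j+1}$, and \emph{coarse} otherwise. A coarse bandwidth can occur only if $j\ge1$, and it satisfies $r(a_i)\ge s_j$.

\emph{Step 2: the alternative.} Take $y_0$ from Proposition~\ref{hide} and put $y_1=y_0+\frac12$. Fix a smooth function $w$ supported in $W$ with $w(y_1)=1$. Define
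\begin{equation}\label{alt}
I(y)=\frac\rho\nu\,w(y)\sin\big(\nu(y-y_1)\big),\qquad D=I',\qquad F(x)=1-\frac1x+D(\log x),
\end{equation}
where $\rho=c_0n^{-\theta_k}$, $\nu=16/s_j$, and $c_0$ is a small constant. The constants $C$ below do not depend on $c_0$. We have $\sqrt n\rho=c_0\Lambda$, $\|D\|\le C\rho$ and
\[
\|D'\|\le C\rho\nu\le Cc_0s_k/s_j\le Cc_0.
\]
So $D$ is admissible for small $c_0$ and large $n$.

For any $\alpha$, let $\Delta=\|F-F(\cdot\,;\alpha)\|$. Since $D(y_0)=0$, we have $|e^{-\alpha y_0}-e^{-y_0}|\le\Delta$. The map $x\mapsto x^{y_1/y_0}$ is $2$-Lipschitz on $[0,1]$, so $|e^{-\alpha y_1}-e^{-y_1}|\le2\Delta$. Since $D(y_1)=\rho$, it follows that $\rho\le3\Delta$. Thus $d(F)\ge\rho/3$.

It remains to verify \eqref{drift}. Let $\Yb\in[\frac12,2]$, let $a$ be one of the $a_i$, and put $b=a\Yb$.

\emph{Step 3: fine bandwidths.} Here $a<1$. Formula \eqref{rep} and $\|D\|\le\|D'\|$ give $|L_{b,u}D|\le Cb\|D'\|$. By \eqref{grid},
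\[
|\delta(a,u)|\le\frac{Cc_0a\Lambda}{s_j}=\frac{Cc_0a}{\sqrt{s_{j+1}}}\le\frac{Cc_0a}{\sqrt{r(a)}}=Cc_0\sigma(a).
\]
If $a>a_*$, this is at most $Cc_0\kappa(a)$. If $u\notin W^+$, then Lemma~\ref{kernel}(i) and $\Lambda\le r(a)^{-1/2}$ give
\[
|\delta(a,u)|\le Cc_0\,r(a)^{-1/2}a^{-1}e^{-1/(4a)}\le Cc_0\kappa(a).
\]

\emph{Step 4: coarse bandwidths.} Here $j\ge1$, so $\Lambda s_j\le1$. If $a>1$, one integration by parts and Lemma~\ref{kernel}(iii) give
\[
|\delta(a,u)|\le C\sqrt n\,\|I\|/a\le Cc_0\Lambda s_j/a\le Cc_0\kappa(a).
\]

Now let $a\le1$. We claim that $a/s_j\ge\ell(s_j)/2$. If $a\le\sqrt{s_j}$, this follows from $a/s_j\ge\ell(a)$. Otherwise it follows from $a/s_j\ge s_j^{-1/2}$. Consequently $b\nu\ge4\ell(s_j)$.

Write $D=\rho(w_+e^{i\nu y}+w_-e^{-i\nu y})$. The functions $w_\pm$ are supported in $W$, and each of their derivatives is bounded uniformly in $\nu\ge1$. Hence $|\hat D(\tau)|\le C\rho(1+||\tau|-\nu|)^{-3}$. By \eqref{f},
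\[
f'_{b,u}(y)=\frac1b(K'-bK)\Big(\frac{y-u}b\Big)+\frac{1+b}bH\Big(-\frac ub\Big)e^{-y/b}.
\]
By \eqref{Khat}, the Fourier transform of the first term has modulus at most $Ce^{-b|\tau|}$. Parseval's identity, with the integral split at $|\tau|=\nu/2$, shows that this term contributes at most $C\rho(\nu^{-2}+e^{-b\nu/2})$ to $|L_{b,u}D|$. The second term and its first two derivatives are bounded on $W$, uniformly in $b\le2$ and $u$. After two integrations by parts, it contributes at most $C\rho\nu^{-2}$. Since $e^{-b\nu/2}\le s_j^2$ and $s_j\le a$,
\[
|\delta(a,u)|\le Cc_0\Lambda s_j^2\le Cc_0\kappa(a).
\]

Steps 3 and 4 give \eqref{drift} once $c_0$ is small enough, and Proposition~\ref{hide} completes the proof.
\end{proof}

Theorems~\ref{upper} and \ref{lower} determine the optimal radius.

\begin{cor}\label{main}
There are $c,C,n_0$, depending only on $\gamma$ and $\gamma'$, such that
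\[
c\,n^{-\frac{2^k-1}{2^{k+1}-1}}\le\rho_{n,k}\le C\,n^{-\frac{2^k-1}{2^{k+1}-1}}\qquad\text{for all }n\ge n_0\text{ and }k\ge1.
\]
In particular, $\rho_{n,k_n}=O(n^{-1/2})$ if and only if $k_n\ge\log_2\log n-O(1)$.
\end{cor}

For comparison, the same construction applies to the exponent $\hat\alpha$ used by \citet{BK}.

\begin{cor}
For each $\varepsilon>0$ and large $n$, every test of level at most $\gamma$ that rejects when $T_n(1)>q_1$ has detection radius at least $n^{-\varepsilon}$.
\end{cor}

\begin{proof}
Use \eqref{alt} with $\rho=3n^{-\varepsilon}$ and $\nu=n^{\varepsilon/2}$. Then $D$ is admissible for large $n$, and $d(F)\ge n^{-\varepsilon}$. Each derivative of $f_{b,u}$ is bounded uniformly in $u$ and $b\in[\frac12,2]$. Repeated integration by parts gives $\sup_u|\delta(1,u)|=O(\sqrt n\,\nu^{-m})$ for every $m$, so \eqref{drift} holds for large $n$.
\end{proof}

\section{Conclusion and Open problems}\label{concl}

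The exponent of the power transformation is a tuning parameter of the supremum Stein--Laplace statistic. A single well-chosen exponent reduces the detection radius from a subpolynomial rate to $n^{-1/3}$. Within the class of Section~\ref{test}, the best rate with $k$ exponents is $n^{-\theta_k}$. No fixed number of exponents reaches the Kolmogorov--Smirnov rate, but about $\log_2\log n$ do. These are statements about orders of magnitude: we have not optimized the constants in \eqref{proposed} or studied power in small samples.

The lower bound covers nonrandom bandwidths $a_i\ge(\log n)^3/n$ with separate critical values. It remains open whether it extends to smaller bandwidths, and to arbitrary functions of $T_n(a_1),\dots,T_n(a_k)$.

We have also not treated $\mathscr{DS}_1$ and $\mathscr{DS}_3$. They integrate against $dt$, which gives the location $u$ the weight $a^{-1}e^{-u/a}$. A small bandwidth therefore concentrates them near the lower endpoint, and their best exponents need a separate analysis.

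\begin{thebibliography}{99}
\bibitem[Betsch and Ebner(2021)]{BE} Betsch, S. and Ebner, B. (2021). Fixed point characterizations of continuous univariate probability distributions and their applications. \emph{Ann. Inst. Statist. Math.}, 73:31--59.

\bibitem[Bhati et al.(2026)]{BEK} Bhati, D., Ebner, B., and Khandelwal, S. (2026). Testing the Pareto law through a Stein-Laplace characterization. arXiv:2611.22932.

\bibitem[Bhati and Khandelwal(2026)]{BK} Bhati, D. and Khandelwal, S. (2026). Laplace transform driven Stein-type goodness-of-fit tests for Pareto distribution. arXiv:2604.22486.

\bibitem[Bickel and Rosenblatt(1973)]{BR} Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.}, 1:1071--1095.

\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

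\bibitem[D\"umbgen and Spokoiny(2001)]{DS} D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.}, 29:124--152.

\bibitem[Ebner et al.(2023)]{EFHM} Ebner, B., Fischer, A., Henze, N., and Mayer, C. (2023). Goodness-of-fit tests for the Weibull distribution based on the Laplace transform and Stein's method. \emph{Ann. Inst. Statist. Math.}, 75:1011--1038.

\bibitem[Feller(1971)]{Fel} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.

\bibitem[Ganelius(1971)]{Gan} Ganelius, T. H. (1971). \emph{Tauberian Remainder Theorems}. Lecture Notes in Mathematics 232. Springer.

\bibitem[Gao et al.(2019)]{GHRZ} Gao, Z., Han, Y., Ren, Z., and Zhou, Z. (2019). Batched multi-armed bandits problem. \emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Hagrass et al.(2024)]{HSB} Hagrass, O., Sriperumbudur, B., and Balasubramanian, K. (2024). Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278.

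\bibitem[Ingster(2000)]{Ing} Ingster, Yu. I. (2000). Adaptive chi-square tests. \emph{J. Math. Sci.}, 99:1110--1119.

\bibitem[Koml\'os et al.(1975)]{KMT} Koml\'os, J., Major, P., and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131.

\bibitem[Li and Yuan(2019)]{LY} Li, T. and Yuan, M. (2019). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.

\bibitem[Mann and Wald(1942)]{MW} Mann, H. B. and Wald, A. (1942). On the choice of the number of class intervals in the application of the chi square test. \emph{Ann. Math. Statist.}, 13:306--317.

\bibitem[Massart(1990)]{Mas} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283.

\bibitem[Perchet et al.(2016)]{PRCS} Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. \emph{Ann. Statist.}, 44:660--681.
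\end{thebibliography}

\end{document}
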